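# The Limits of Weak-to-Strong Generalization: Optimal Feature Elicitation from an Arbitrary Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong (W2S) generalization, a pre-trained student learns from the labels of a less capable teacher and becomes more accurate than it. Awano and Suzuki (2026) model the student's latent knowledge as an $s$-dimensional subspace of $\mathbb R^d$ that contains the feature of a single-index reward. Their guarantee needs a nearly perfect teacher, and it does not improve on that teacher at the supervised task.

We determine how far the student can surpass an *arbitrary* teacher of given accuracy, provided the subspace is in uniformly random position relative to the teacher's errors. We find the minimax feature error, with its exact constant, for every polynomial link, and the minimax prediction error for every even one. The optimal student multiplies an effective signal-to-noise ratio of the teacher by $d/s$. It runs in polynomial time and can estimate its own alignment without ground-truth labels.

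For information exponent $p$ and $\sqrt d\le s\ll d$, the teacher correlation needed to recover the feature is $(s/d)^{p/2}$. For even links, a student that reads inputs only through its subspace needs $(s/d)^{p/4}$, up to logarithms, and a student that imitates the teacher needs at least $(s/d)^{1/2}$. Optimal elicitation therefore requires learning the teacher's mistakes.

## 1 Introduction

Burns et al. (2023) found that a large pre-trained model, fine-tuned on the labels of a small one, often becomes more accurate than its supervisor. Their explanation is that weak labels need only point to a concept that the strong model already represents. They also saw that plain fine-tuning closes only part of the gap to ground-truth supervision, and asked how much more could be elicited.

Awano and Suzuki (2026) made this picture concrete in the feature-learning regime. The target reward is $\sigma^*(\theta^\top x)$ with Gaussian $x\in\mathbb R^d$. Pre-training supplies an $s$-dimensional subspace $V$ containing $\theta$, but does not locate $\theta$ inside it. They prove that online SGD on weak labels finds $\theta$ and leaves the features of other tasks intact.

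Their teacher, however, must have error $O(s^{-1/2})$, and every one of its neurons must already be aligned with $\theta$. The error guaranteed for the student is no smaller than the teacher's. The student is stronger only in that it retains other tasks.

This leaves open the question that motivates W2S. *If all we know is that the teacher has correlation $\gamma$ with the truth, how accurate can latent knowledge make the student on that same task, and by what mechanism?*

When $\gamma$ is small, almost all of the teacher's output is error. That error may be a much stronger decoy feature, an interaction between $\theta$ and a spurious feature, or noise of high rank. We place no restriction on its form. We assume only that the teacher was built without knowledge of $V$; without some such assumption no improvement is possible.

**Contributions**

- **An exact law for the W2S gain.** Each accuracy $\gamma$ corresponds to an effective squared alignment $\rho$. The best squared alignment $\rho_+$ that a student can guarantee satisfies, asymptotically,
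$$\frac{\rho_+}{1-\rho_+}=\frac ds\cdot\frac{\rho}{1-\rho},$$
and a polynomial-time student attains it (Theorem 1). A teacher of vanishing accuracy can thus produce a student of vanishing error (Corollary 1).
- **Adaptation and self-assessment.** One student attains the law without knowing the link or the teacher's accuracy. It also estimates its own alignment from weak labels alone (Theorem 2).
- **Separation from imitation and probing.** We locate the thresholds for fitting the teacher inside $V$ and for arbitrary learning on top of the latent features (Theorem 3). Both are polynomially worse than optimal, although the projection of $x$ onto $V$ determines the true reward.

**Related work**

*Weak-to-strong generalization.* A convex or linear student discards the part of the teacher's error that it cannot represent (Charikar et al., 2024; Dong et al., 2025; Xue et al., 2025). For a linear link, our factor $s/d$ is this familiar projection effect. Improved error rates are known in random feature models (Medvedev et al., 2025; Wu et al., 2026; Oliveira and Paquette, 2026). Wu and Sahai (2025) obtain successful students from near-chance teachers in a linear classification model. These rate and threshold results concern specific teachers and students with fixed features. Li and Cai (2026) show that, in general, a teacher's accuracy does not determine its value and unlabeled data cannot reveal that value. We give a nonlinear setting in which accuracy does determine the worst case and the student's alignment can be estimated.

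With feature learning, Moniri and Hassani (2025) and Oh et al. (2025) analyze particular training procedures. Yao et al. (2026) treat a single-index teacher of constant alignment and a warm-started student, and obtain a bound that saturates at a level set by the teacher's bias. To our knowledge, no earlier work finds the optimal gain over all teachers and all students in a feature-learning model.

*Single-index models and techniques.* Agnostic learning (Wang et al., 2024) seeks a model that fits arbitrary labels, which is what we call imitation. We use the harmonic decomposition advocated by Joshi et al. (2025) and tensor unfolding (Montanari and Richard, 2014). The scale $d^{-1/2}$ in (1) below also underlies landscape smoothing (Damian et al., 2023). Debiasing a random projection, and projecting an estimate onto positive matrices of trace one, are standard in quantum tomography (Huang et al., 2020; Guţă et al., 2020). Our moment bound is an elementary case of Weingarten calculus (Collins and Śniady, 2006). The main new ingredient is the telescoping construction of Lemma 1.

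## 2 Problem setting

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for matrices and tensors, and that of $L^2(\mathcal N(0,I_d))$ for functions. Let $h_k=\mathrm{He}_k/\sqrt{k!}$. For a symmetric tensor $T$, $T[v^j]$ is its contraction with $j$ copies of $v$. It is *traceless* if contracting two of its indices gives zero; scalars and vectors count as traceless. Constants $c,C>0$ depend only on the degree $q$ below. We write $a\ll b$ for $a/b\to0$.

### 2.1 Reward model

The target is $r_\theta$ for an unknown unit vector $\theta$, where
$$r_v(x)=\sigma^*(v^\top x),\qquad \sigma^*=\sum_{k=p}^q\alpha_kh_k,\qquad \alpha_p\ne0,\qquad\sum_k\alpha_k^2=1,$$
and $x\sim\mathcal N(0,I_d)$. Here $p\ge1$ is the information exponent (Ben Arous et al., 2021). This is the supervised component of the additive reward of Awano and Suzuki, whose main theorem takes $\sigma^*$ even. Put $K(t)=\sum_k\alpha_k^2t^k$, so that $\langle r_v,r_{v'}\rangle=K(v^\top v')$.

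### 2.2 Weak model

**Assumption 1 (Accuracy).** On input $x$, the weak model returns a possibly random label $y$ with $\mathbb Ey^2\le1$. Its mean $f(x)=\mathbb E[y\mid x]$ satisfies $\langle f,r_\theta\rangle\ge\gamma$, where $\gamma\in(0,1)$.

If both inequalities are equalities, the best rescaling of $y$ has squared error $1-\gamma^2$. Thus $\gamma^2$ is the fraction of variance that the teacher explains.

### 2.3 Strong model

**Assumption 2 (Latent knowledge).** Let $6\le s\le d/2$. Given $\theta$ and the weak model, $V$ is uniform among the $s$-dimensional subspaces containing $\theta$.

Let $P$ be the orthogonal projection onto $V$, and let $\delta=(s-1)/(d-1)$. A *student* sees $V$ and the entire weak model, and no ground-truth labels. It returns a unit vector $\hat\theta$ or a predictor $\hat r$. The minimax risks are
$$\mathcal R_{\rm feat}(\gamma)=\inf\sup\,\mathbb E\big[1-(\hat\theta^\top\theta)^2\big],\qquad \mathcal R_{\rm pred}(\gamma)=\inf\sup\,\mathbb E\|\hat r-r_\theta\|^2 .$$
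The infimum is over all randomized students. The supremum is over $\theta$ and all weak models satisfying Assumption 1.

*Remark.* The teacher may be designed by an adversary who knows $\theta$ and the student's algorithm, but not $V$. Our algorithm is rotation equivariant. Its guarantee therefore also holds for fixed $V$ when the law of the teacher is invariant under orthogonal maps fixing $\theta$, as it is for SGD on the target task from an isotropic initialization.

Awano and Suzuki do not impose Assumption 2, and their example of a weak model is initialized inside $V$. Some such condition is necessary for a gain. Suppose the teacher uses a single random direction $w\in V$ with $w^\top\theta=\sqrt\rho$. By symmetry about $w$, no student can then guarantee squared alignment above $\max\{\rho,(1-\rho)/(s-1)\}$.

### 2.4 Effective alignment

Consider a teacher with a single feature $w\in\mathbb R^d$, where $w^\top\theta=\sqrt\rho$. The best function of $w^\top x$ explains a fraction $K(\rho)$ of the variance. The norm $\|x\|$ explains slightly more, which motivates the following definition.

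**Definition 1.** Let
$$\Psi(t)=\mathbb E_{\xi\sim\mathcal N(0,1)}\,K\big(t+\xi/\sqrt d\big).\tag{1}$$
The *effective alignment* of $\gamma$ is the solution $\rho\in[0,1)$ of $\Psi(\rho)=\gamma^2$, or $\rho=0$ if $\gamma^2\le\Psi(0)$. Set
$$\rho_+=\frac{\rho}{\rho+\delta(1-\rho)},\qquad L(\rho)=1-\rho_+ .\tag{2}$$

The polynomials $K$ and $\Psi-K$ have nonnegative coefficients and $K(1)=1$, so $\rho$ is well defined. For the single-feature teacher, projecting $w$ onto $V$ raises its squared alignment to about $\rho_+$. We show that this teacher is the least useful of all teachers with the same accuracy.

## 3 Optimal W2S learning

Let $\mathbf h_k(x)$ be the symmetric tensor with $\langle\mathbf h_k(x),v^{\otimes k}\rangle=h_k(v^\top x)$ for all unit $v$. The Hermite tensors $T_k=\mathbb E[y\,\mathbf h_k(x)]$ of the teacher satisfy
$$\sum_k\|T_k\|^2=\|f\|^2\le1,\qquad\langle f,r_v\rangle=\sum_k\alpha_k\langle T_k,v^{\otimes k}\rangle.\tag{3}$$
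From weak labels on i.i.d. standard Gaussian inputs, they are estimated by
$$\hat T_k=\frac1n\sum_{i=1}^ny_i\,\mathbf h_k(x_i)\,\mathbf 1\{\|x_i\|^2\le2d\}.\tag{4}$$

Each $T_k$ splits into traceless symmetric tensors $F_{k,\ell}$ of order $\ell$, with $\sum_\ell\|F_{k,\ell}\|^2=\|T_k\|^2$ (Lemma 5):
$$T_k=\sum_{\ell+2m=k}\omega_{k,\ell}(d)^{1/2}\,\mathrm{Sym}(F_{k,\ell}\otimes I^{\otimes m}),\qquad\omega_{k,\ell}(d)=\frac{k!}{\ell!\,2^mm!\prod_{i=0}^{m-1}(d+2\ell+2i)}.\tag{5}$$

For $F$ of order $\ell\ge1$, let $F_{(1)}$ be its $d\times d^{\ell-1}$ unfolding. For a symmetric matrix $M$ and a level $\rho\in(0,1]$, define
$$G_j(F;M)=F_{(1)}\big(M^{\otimes j}\otimes I^{\otimes(\ell-1-j)}\big)F_{(1)}^\top,\qquad S(M)=\sum_{k=1}^q\sum_{\ell\ge1}\sum_{j=0}^{\ell-1}\rho^{-j}G_j(F_{k,\ell};M).\tag{6}$$

> **Algorithm 1: Feature elicitation by amplification**
>
> **Input:** the projection $P$, a level $\rho\in(0,1]$, and tensors $T_1,\dots,T_q$ (exact or estimated).
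>
> 1. Set $\Pi=(P-\delta I)/(1-\delta)$, $\hat S=S(\Pi)$ and $\hat H=P\hat SP$.
> 2. Let $\hat D$ be the Frobenius projection of $\hat H/\operatorname{tr}\hat H$ onto the positive semidefinite matrices with trace one and range in $V$. Let $\hat c$ be $\operatorname{tr}(\Pi\hat S)/\operatorname{tr}\hat H$, clipped to $[0,1]$. If $\operatorname{tr}\hat H\le0$, take $\hat D=P/s$ and $\hat c=0$.
> 3. Draw $\hat\theta$ from an orthonormal eigenbasis of $\hat D$, with the eigenvalues as probabilities.
>
> **Output:** the feature $\hat\theta$ and the self-assessment $\hat c$.

Given the input, the expected squared alignment of $\hat\theta$ is $\theta^\top\hat D\theta$. For an even link, the student predicts with
$$\hat r(x)=\sum_k\alpha_k\rho_+^{k/2}h_k(\hat\theta^\top x).$$

### 3.1 Main results

**Theorem 1 (Exact W2S law).** Let $\rho$ be the effective alignment of $\gamma$, and let $\eta=s^{-1/4}+\dfrac1{d(1-\gamma^2)}$. Under Assumptions 1 and 2,
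$$\left|\frac{\mathcal R_{\rm feat}(\gamma)}{1-\rho_+}-1\right|\le C\eta .$$
If $\sigma^*$ is even, then also
$$\left|\frac{\mathcal R_{\rm pred}(\gamma)}{1-K(\rho_+)}-1\right|\le C\eta .$$
Algorithm 1 attains both upper bounds from $n=d^{3q+2}$ weak labels, in time $d^{O(q)}$.

*Remark.* The bounds are uniform in $\gamma$, $s$ and $d$. Take $\sigma^*=h_p$ with $p$ even, fix $\gamma$, and let $s\to\infty$. The fractions of variance explained by the teacher and by the optimal student then obey
$$R_{\rm strong}^{-1/p}-1\;\sim\;\frac sd\,\big(R_{\rm weak}^{-1/p}-1\big).$$
The experiments of Awano and Suzuki use $p=4$ and $s/d=1/8$. With these values and in high dimension, every teacher that explains $10\%$ of the variance yields a student that explains about $69\%$, and no student can guarantee more.

For an accurate teacher, with $1/d\ll1-\gamma^2\ll1$, any even link gives $\mathcal R_{\rm pred}\sim(s/d)(1-\gamma^2)$.

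**Corollary 1 (How weak the teacher can be).** Fix the link, and let $s\to\infty$ and $\delta\to0$. Put $\gamma_*=\max\{\delta,d^{-1/2}\}^{p/2}$.

1. If $\gamma\gg\gamma_*$, then $\mathcal R_{\rm feat}\to0$.
2. If $\gamma\ll\gamma_*$, and either $s\ge\sqrt d$ or $p$ is even, then $\mathcal R_{\rm feat}\to1$.

A large information exponent makes a task hard for online SGD, yet it makes weaker teachers sufficient. A given correlation with such a task is harder to achieve by accident, so it reveals more about $\theta$.

**Theorem 2 (Adaptation and self-assessment).** Let $J=\lceil s^{1/4}\rceil$. Run Algorithm 1 on the estimates (4), with $n=d^{3q+2}$, at the $J$ levels whose images under $\rho\mapsto\rho_+$ are $1/J,2/J,\dots,1$. Keep the run with the largest $\hat c$. Under Assumptions 1 and 2, for every link of degree at most $q$ and every $\gamma$,
$$\mathbb E(\hat\theta^\top\theta)^2\ge\rho_+-Cs^{-1/4}\log s,\qquad\mathbb E\big|\hat c-\theta^\top\hat D\theta\big|\le Cs^{-1/4}\log s .$$

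This student uses neither $\sigma^*$ nor $\gamma$. The second bound says that it can report how well it has done without a validation set.

### 3.2 Proof sketch of Theorem 1

The matrix $\Pi$ is an unbiased estimate of $\theta\theta^\top$. We therefore study first the ideal matrix
$$S=S(\theta\theta^\top),\qquad a=\theta^\top S\theta,\qquad t=\operatorname{tr}S .$$
It is positive semidefinite and does not depend on $V$. The next lemma shows that $\theta$ carries at least a fraction $\rho$ of its trace, whatever the teacher's errors are.

**Lemma 1 (Salience).** If $0<\rho\le1$ and $\Psi(\rho)\le\gamma^2$, then $a\ge\rho t>0$.

*Proof.* Put $\mu_j(F)=\|F[\theta^j]\|^2$. The matrix $G_j(F;\theta\theta^\top)$ has trace $\mu_j(F)$, and its quadratic form at $\theta$ is $\mu_{j+1}(F)$. Summing over $F=F_{k,\ell}$ gives
$$t=\sum_F\sum_{j<\ell}\rho^{-j}\mu_j(F),\qquad a=\sum_F\sum_{j<\ell}\rho^{-j}\mu_{j+1}(F).\tag{7}$$
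The sums in $a/\rho-t$ telescope:
$$\frac a\rho-t=\sum_F\big(\rho^{-\ell}\mu_\ell(F)-\|F\|^2\big).$$
Components with $\ell=0$ contribute zero here, so we may include them. By (3), (5) and Cauchy–Schwarz,
$$\gamma^2\le\Big(\sum_{k,\ell}\alpha_k\,\omega_{k,\ell}(d)^{1/2}\langle F_{k,\ell},\theta^{\otimes\ell}\rangle\Big)^2\le\Big(\sum_{k,\ell}\alpha_k^2\,\omega_{k,\ell}(d)\rho^\ell\Big)\sum_F\rho^{-\ell}\mu_\ell(F).$$
Since $\omega_{k,\ell}(d)\le\binom k{2m}(2m-1)!!\,d^{-m}$, the first factor is at most $\Psi(\rho)\le\gamma^2$. Hence $\sum_F\rho^{-\ell}\mu_\ell(F)\ge1\ge\sum_F\|F\|^2$, and $a\ge\rho t$.

If $t=0$, only the components with $\ell=0$ remain. The same inequality then gives $\gamma^2\le\Psi(0)<\Psi(\rho)$, a contradiction. ∎

Compressing $S$ to $V$ keeps the mass $a$ along $\theta$ and multiplies the remaining mass by about $\delta$. This turns the fraction $\rho$ into $\rho_+$.

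It remains to replace $\theta\theta^\top$ by $\Pi$. Their difference has operator norm one, but against fixed traceless tensors each copy of it costs only a factor $\sqrt s/d$ (Lemma 7). This is smaller than the critical level $\rho\asymp s/d$ by $\sqrt s$, which is why the constant is exact even at the threshold.

The lower bound comes from a single-feature teacher, whose posterior is explicit. The full proofs are in Appendices A and B.

## 4 Suboptimality of imitation and probing

Algorithm 1 examines the teacher in directions outside $V$, on which the true reward does not depend. We now show that this cannot be avoided.

The *imitator* returns a minimizer of $\|f-r_v\|$ over unit vectors $v\in V$. It is the ideal outcome of fine-tuning a correctly specified model inside $V$.

A *confined student* is any rule based on $V$ and on polynomially many (in $d$) i.i.d. observations of two kinds:

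- pairs $(Px,y)$ with $x\sim\mathcal N(0,I_d)$;
- pairs $(x,y)$ with $x\sim\mathcal N(0,P)$.

This class contains nonlinear probes of any depth on the latent features, with any loss and any label transformation. It also contains the algorithm of Awano and Suzuki when its generative distribution is $\mathcal N(0,P)$. Call a student *consistent* if its worst-case feature risk tends to zero.

**Theorem 3 (Imitation and confinement).** Fix an even link, and let $s\to\infty$ and $\delta\to0$.

1. If $\gamma\ll\delta^{1/2}$, there is a weak model for which the imitator's feature risk tends to $1/p$. If $\sigma^*=h_p$ and $\gamma\gg\delta^{1/2}$, the imitator is consistent.
2. If $\gamma\ll\delta^{p/4}/\log^pd$, every confined student has worst-case feature risk at least $1/2-o(1)$. If $\gamma\gg\delta^{p/4}$, some confined student is consistent.

*Proof idea.* Let the teacher's dominant term be an interaction of degree $p/2$ in $\theta^\top x$ and degree $p/2$ in a spurious feature $u^\top x$. Seen through $V$, this term has amplitude $\delta^{p/4}$ and is symmetric in $\theta$ and $Pu/\|Pu\|$. A confined student cannot tell which is the truth. An unrestricted student sees that $u$ lies almost entirely outside $V$. Appendix D gives the details.

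**Elicitation versus imitation.** For $\sigma^*=h_p$ with $p$ even and $\sqrt d\le s\ll d$, the three thresholds are as follows.

| Student | Teacher correlation needed |
|---|---|
| Imitator | $(s/d)^{1/2}$ |
| Best confined student | $(s/d)^{p/4}$, up to logarithms |
| Best student (Algorithm 1) | $(s/d)^{p/2}$ |

They are distinct for every even $p\ge4$. Latent knowledge thus has two uses. It restricts the hypothesis class, and it identifies which of the teacher's features are spurious. The second use requires representing those features.

## 5 Discussion

**Limitations.** Algorithm 1 is spectral, and we do not show that SGD on a standard network attains the law. Its number of weak labels is polynomial in $d$ and has not been optimized, whereas the bound of Awano and Suzuki depends polynomially only on $s$. Assumption 2 excludes errors that teacher and student share through common pre-training. The prediction law is proved for even links; for other links we recover $\theta$ up to sign. We do not study the forgetting of other tasks.

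**Future work.** The terms of (6) resemble gradient outer products of the teacher, taken after its dependence on $V$ has been amplified. It would be useful to find a training objective that produces this amplification. It is also open whether the single-feature teacher remains the worst one when $V$ contains $\theta$ only approximately.

## A Full proof of Theorem 1: upper bound

**Notations.** Write $V=\operatorname{span}(\theta)\oplus W$ with $W\perp\theta$, and let $P_W$ be the projection onto $W$. Put
$$I_\perp=I-\theta\theta^\top,\qquad Z=\frac{P_W-\delta I_\perp}{1-\delta},\qquad\varepsilon=\frac{\sqrt s}d\le\frac{2\delta}{\sqrt s}.$$
Then
$$\Pi=\theta\theta^\top+Z,\qquad P=(1-\delta)\theta\theta^\top+\delta I+(1-\delta)Z.\tag{8}$$
For a scalar $X$ that depends on $V$, let $\|X\|_2=(\mathbb EX^2)^{1/2}$. Set
$$H=PSP,\qquad D=H/\operatorname{tr}H,\qquad E=\hat H-H,\qquad N(X)=\|X\|+|\operatorname{tr}X| .$$
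Until Section A.4, the tensors are exact and $\rho\in(0,1]$ is an arbitrary level. Lemmas 5–7 are in Appendix E.

### A.1 The ideal matrix

**Lemma 2.** If $t>0$, then $\|1/\operatorname{tr}H\|_2\le C/(a+\delta t)$. If also $a\ge\rho t$, then $\mathbb E[1-\theta^\top D\theta]\le L(\rho)$.

*Proof.* We have $\operatorname{tr}H=a+b$ with $b=\operatorname{tr}(P_WS)$. Diagonalizing $I_\perp SI_\perp$ shows that $b$ is $t-a$ times a convex combination of variables distributed as $B$ in Lemma 6. Thus $\mathbb Eb=\delta(t-a)$. If $t>a$, convexity also gives $\|1/b\|_2\le C/(\delta(t-a))$. The first claim follows because $\operatorname{tr}H\ge\max\{a,b\}$ and $\max\{a,\delta(t-a)\}\ge(a+\delta t)/4$.

For the second claim, Jensen's inequality and $t-a\le a(1-\rho)/\rho$ give
$$\mathbb E\frac b{a+b}\le\frac{\delta(t-a)}{a+\delta(t-a)}\le L(\rho).\qquad∎$$

### A.2 Fluctuations

**Lemma 3.** Suppose $\varepsilon\le\rho$.

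1. For any input tensors, $\|N(E)\|_2+\|\operatorname{tr}(\Pi(\hat S-S))\|_2\le C\dfrac\varepsilon\rho(a+\delta t)$.
2. If $a\ge\rho t$, then $\|N(E)\|_2\le C\Big(\dfrac{\varepsilon(1-\rho)}\rho+\dfrac{\varepsilon^2}{\rho^2}\Big)(a+\delta t)$.

*Proof.* Expand $\Pi=\theta\theta^\top+Z$ in (6). By the symmetry of each $F$,
$$\hat S-S=\sum_F\ \sum_{\substack{h\ge0,\ i\ge1\\h+i<\ell}}\binom{h+i}i\rho^{-h-i}\,\Gamma_{F,h,i},\qquad\Gamma_{F,h,i}=G_i(F[\theta^h];Z).\tag{9}$$
Fix one term $\Gamma$. Write $T=F[\theta^h]$, which is traceless, and $\mu_j=\mu_j(F)$.

Both $\|P\Gamma P\|^2=\operatorname{tr}(P\Gamma P\Gamma)$ and $(\operatorname{tr}P\Gamma)^2$ are complete contractions of four copies of $T$. In each, $2i$ pairs of indices are contracted through $Z$, two pairs through $P$, and the rest through $I$. Every copy of $T$ has exactly one index attached to a $P$.

Expand both factors $P$ by (8) and apply Lemma 7. Choosing $\theta\theta^\top$ replaces the two adjacent copies by $T[\theta]$, and so contributes $\mu_{h+1}$. The other two choices contribute $(\delta+\varepsilon)\mu_h\le C\delta\mu_h$. The same argument applies to $(\operatorname{tr}\Pi\Gamma)^2$. Hence
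$$\|N(P\Gamma P)\|_2+\|\operatorname{tr}\Pi\Gamma\|_2\le C\varepsilon^i(\mu_{h+1}+\delta\mu_h).$$
By (7), the terms of (9) with a given $i$ contribute at most $C(\varepsilon/\rho)^i(a+\delta t)$. This proves part 1, and part 2 when $\rho\le1/2$.

Now let $\rho>1/2$. Only the terms with $i=1$ need a better bound. For $e$ in an orthonormal basis of $\mathbb R^d$, put $A_e=I_\perp(T[e])_{(1)}$. Since $Z=I_\perp ZI_\perp$,
$$e^\top\Gamma e'=\langle Z,A_eA_{e'}^\top\rangle,\qquad\sum_e\|A_e\|^2=\mu_h-\mu_{h+1}.$$
By the last assertion of Lemma 7, both $\|\Gamma\|$ and $\operatorname{tr}\Gamma$ have root mean square at most $C\varepsilon(\mu_h-\mu_{h+1})$. Lemma 7 also gives $\|\operatorname{tr}Z\Gamma\|_2\le C\varepsilon^2\mu_h$. Using $\|P\Gamma P\|\le\|\Gamma\|$, and (8) for the trace, we obtain
$$\|N(P\Gamma P)\|_2\le C\varepsilon(\mu_h-\mu_{h+1})+C\varepsilon^2\mu_h .$$
These terms therefore contribute at most $C\varepsilon(t-a)+C\varepsilon^2t$. Finally, $t-a\le2(1-\rho)a$ and $t\le2a$. ∎

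### A.3 Rounding

**Proposition 1.** If $0<\rho\le1$ and $\Psi(\rho)\le\gamma^2$, then Algorithm 1 with exact tensors satisfies
$$\mathbb E\big[1-(\hat\theta^\top\theta)^2\big]\le L(\rho)+C\Big(\frac{\varepsilon(1-\rho)}\rho+\frac{\varepsilon^2}{\rho^2}\Big).$$

*Proof.* The bound is trivial if $\varepsilon>\rho$. Otherwise we use
$$|\theta^\top(\hat D-D)\theta|\le2N(E)/\operatorname{tr}H.\tag{10}$$
If $|\operatorname{tr}E|>\operatorname{tr}H/2$, this holds because the right side exceeds one. If not, then $\operatorname{tr}\hat H\ge\operatorname{tr}H/2$ and
$$\frac{\hat H}{\operatorname{tr}\hat H}-D=\frac{E-D\operatorname{tr}E}{\operatorname{tr}\hat H}.$$
Here $\|D\|\le1$, and projecting onto a convex set that contains $D$ cannot increase the distance to $D$. This proves (10). Now take expectations and apply Cauchy–Schwarz with Lemmas 1–3. ∎

### A.4 Relative error, finite samples and prediction

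Let $\rho$ now be the effective alignment. Since $\Psi(\rho)\ge K(\rho)\ge1-q(1-\rho)$, we have $1-\gamma^2\le q(1-\rho)$; this is also true when $\rho=0$. The denominator in (2) is always at least $\delta$. Consequently,
$$\rho'\in[0,1],\quad|\rho'-\rho|\le C/d\quad\Longrightarrow\quad|L(\rho')/L(\rho)-1|\le C\eta.\tag{11}$$

*Relative error.* If $\rho\le\delta s^{-1/4}$, then $\rho_+\le s^{-1/4}$ and any output satisfies the claimed feature bound. Suppose that $\rho>\delta s^{-1/4}$. The remainder in Proposition 1, divided by $L(\rho)$, is at most
$$C\Big(1+\frac\delta\rho\Big)\Big(\frac1{\sqrt s}+\frac1{d\rho(1-\rho)}\Big)\le C\eta.$$
The last step uses $d\rho\ge s^{3/4}/2$ when $\rho\le1/2$, and $\delta/\rho\le1$ when $\rho>1/2$.

*Finite samples.* On the event $\|x\|^2\le2d$ we have $\|\mathbf h_k(x)\|^2\le Cd^k$. The complement has probability at most $e^{-cd}$. Since $\mathbb Ey^2\le1$, bounding the variance directly and the bias by Cauchy–Schwarz gives
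$$\sum_{k=1}^q\mathbb E\|\hat T_k-T_k\|^2\le Cd^q/n+Ce^{-cd}.$$
Put $\zeta=d^{-q}/4$. With probability at least $1-Cd^{-2}$, we have $\sum_k\|\hat T_k-T_k\|^2\le\zeta^2$.

On this event, the polynomial with Hermite tensors $\hat T_k/(1+\zeta)$ is itself a weak model. It is independent of $V$ and has accuracy at least $\gamma-2\zeta>0$. Moreover,
$$(\gamma-2\zeta)^2\ge\Psi(\rho)-d^{-q}\ge\Psi(\rho-1/d),$$
because $\Psi(\rho)-\Psi(\rho-1/d)\ge K(1/d)\ge d^{-q}$.

Algorithm 1 is invariant under a common rescaling of its tensors. We may therefore apply Proposition 1, conditionally on the sample, at level $\rho-1/d\ge\rho/3$. By (11) and $d^{-2}\le C\eta L(\rho)$, the overlap $z=\hat\theta^\top\theta$ satisfies
$$\mathbb Ez^2\ge\rho_+-\Delta,\qquad\Delta=C\eta L(\rho).$$
All operations involve tensors with $d^{O(q)}$ entries and one eigendecomposition, which gives the running time.

*Prediction.* For even $k\ge2$, Jensen's inequality gives $\mathbb Ez^k\ge(\mathbb Ez^2)^{k/2}\ge\rho_+^{k/2}-k\Delta/2$. Hence, for an even link,
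$$\mathbb E\|\hat r-r_\theta\|^2=1-2\sum_k\alpha_k^2\rho_+^{k/2}\,\mathbb Ez^k+K(\rho_+)\le1-K(\rho_+)+q\Delta .$$
Since $L(\rho)\le1-K(\rho_+)$, both upper bounds follow. ∎

## B Full proof of Theorem 1: lower bound

Put $\rho'=\rho+C_0/d$, with $C_0$ given by the next lemma. If $\rho'\ge1$, then $\eta\ge1/(qC_0)$ and there is nothing to prove. Let $U_N$ denote one coordinate of a uniform unit vector in $\mathbb R^N$.

**Lemma 4.** There is $C_0\ge1$, depending only on $q$, such that $\mathbb EK(\rho'+(1-\rho')U_{d-1})\ge\Psi(\rho)$ whenever $\rho'<1$.

*Proof.* Let
$$\psi_k(t)=\mathbb E(t+\xi/\sqrt d)^k=\sum_m\binom k{2m}(2m-1)!!\,d^{-m}t^{k-2m}.$$
The odd moments of $U_{d-1}$ vanish, and $\mathbb EU_{d-1}^{2m}=(2m-1)!!/\prod_{i<m}(d-1+2i)$. Because $\rho'\ge1/d$,
$$(1-\rho')^{2m}\,\mathbb EU_{d-1}^{2m}\ge(1-C\rho')(2m-1)!!\,d^{-m}.$$
Hence, with $C_1$ independent of $C_0$,
$$\mathbb E\big(\rho'+(1-\rho')U_{d-1}\big)^k\ge\psi_k(\rho')-\frac{C_1}d\sum_{2m\le k-2}d^{-m}\rho'^{\,k-2m-1}.$$
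On the other hand,
$$\psi_k(\rho')-\psi_k(\rho)\ge\frac{C_0}d\sum_{2m\le k-1}d^{-m}\rho'^{\,k-2m-1}.$$
Take $C_0=\max\{1,C_1\}$ and sum over $k$ with weights $\alpha_k^2$. ∎

**The teacher.** Draw $\theta$ uniformly from the sphere, and $u$ uniformly among unit vectors orthogonal to $\theta$. Set
$$w=\sqrt{\rho'}\,\theta+\sqrt{1-\rho'}\,u,\qquad g_w=\mathbb E[r_\theta\mid w],\qquad f=g_w/\|g_w\|.$$
By symmetry about $w$, the value $\langle g_w,r_\theta\rangle$ is the same for every $\theta$ compatible with $w$. It therefore equals $\|g_w\|^2$. Two conditionally independent copies of $\theta$ have inner product distributed as $\rho'+(1-\rho')U_{d-1}$. Lemma 4 thus gives $\|g_w\|^2\ge\Psi(\rho)\ge\gamma^2$, so every realization of $f$ satisfies Assumption 1.

**The posterior.** Reveal $w$ to the student, which can only help. Let $B=\|Pu\|^2$ and
$$\lambda=1-\frac{\rho'}{\|Pw\|^2}=\frac{B(1-\rho')}{\rho'+B(1-\rho')}.$$
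Given $(w,V)$, the vector $\theta$ lies in $V$ and satisfies $\theta^\top Pw=\sqrt{\rho'}$. Its law is invariant under orthogonal maps of $V\cap w^\perp$. Therefore
$$\theta=\sqrt{1-\lambda}\,\frac{Pw}{\|Pw\|}+\sqrt\lambda\,v,$$
with $v$ uniform on the unit sphere of the $(s-1)$-dimensional space $V\cap w^\perp$.

The posterior second-moment matrix has top eigenvalue $\max\{1-\lambda,\lambda/(s-1)\}$. The posterior feature risk is thus at least $(1-C/s)\lambda$.

The best predictor is the posterior mean of $r_\theta$, and its posterior risk is
$$1-\mathbb EK(1-\lambda+\lambda U_{s-1})\ge1-K(1-\lambda)-\frac{C\lambda^2}s\ge\Big(1-\frac Cs\Big)\big(1-K(1-\lambda)\big).$$
Here we used Taylor's theorem and $1-K(1-\lambda)\ge\lambda$.

**Averaging over $V$.** As functions of $B$, both $\lambda$ and $1-K(1-\lambda)$ are concave and nondecreasing, and vanish at zero. Any such function $\phi$ satisfies $\phi(B)\ge\phi(\delta)\min\{1,B/\delta\}$. Lemma 6 then gives $\mathbb E\phi(B)\ge(1-Cs^{-1/2})\phi(\delta)$.

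The two Bayes risks are therefore at least $1-Cs^{-1/2}$ times $L(\rho')$ and $1-K(1-L(\rho'))$, respectively. By (11) and the concavity of $l\mapsto1-K(1-l)$, replacing $\rho'$ by $\rho$ costs at most a factor $1-C\eta$. This completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** The minimax risk is nonincreasing in $\gamma$, so we may assume $\gamma\le1/2$. Then $\eta\to0$. We have
$$\alpha_p^2\rho^p\le\Psi(\rho)\le C(\rho+d^{-1/2})^p.$$
If $\gamma\gg\gamma_*$, the upper estimate forces $\rho\gg\delta$, so $\rho_+\to1$.

Now let $\gamma\ll\gamma_*$. When $s\ge\sqrt d$, the lower estimate gives $\rho\ll\delta$. When $s<\sqrt d$ and $p$ is even, $\Psi(0)\ge\alpha_p^2d^{-p/2}$ gives $\rho=0$ eventually. In both cases $\rho_+\to0$. ∎

## C Full proof of Theorem 2: adaptation and self-assessment

Condition on the sample, so that the input tensors are fixed. We first show that, at any level $\rho$ and with no assumption on accuracy,
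$$\mathbb E\big|\hat c-\theta^\top\hat D\theta\big|\le C\big(\varepsilon/\rho+s^{-1/2}\big).\tag{12}$$
This is immediate if $\varepsilon>\rho$. If $t=0$, then $\hat S=0$ and the left side equals $1/s$. Otherwise, the argument for (10) gives
$$|\hat c-\theta^\top D\theta|\le\frac{2\big(|\operatorname{tr}(\Pi\hat S)-a|+|\operatorname{tr}E|\big)}{\operatorname{tr}H}.$$
We have $\operatorname{tr}(\Pi\hat S)-a=\langle Z,S\rangle+\operatorname{tr}(\Pi(\hat S-S))$. By Lemma 7,
$$\|\langle Z,S\rangle\|_2\le C\varepsilon t\le Cs^{-1/2}\delta t.$$
Lemma 2, part 1 of Lemma 3, and (10) now yield (12).

The $i$-th level of the grid is at least $\delta i/J$, because $\rho_+\le\rho/\delta$. Summing (12) over the grid gives
$$\mathbb E\max_i\big|\hat c_i-\theta^\top\hat D_i\theta\big|\le\frac C{\sqrt s}\sum_{i=1}^J\frac Ji\le Cs^{-1/4}\log s.\tag{13}$$
This proves the second claim.

For the first claim, let $\rho$ be the effective alignment. We may assume $\rho_+\ge1/J+2/s$, since the claim is otherwise trivial. The map $\rho\mapsto\rho_+$ is $1/\delta$-Lipschitz. Some grid level below $\rho-1/d$ therefore has index $i$ with $i/J\ge\rho_+-2/s-1/J$.

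By Section A.4, Proposition 1 applies at that level outside an event of probability $Cd^{-2}$. It gives $\mathbb E\,\theta^\top\hat D_i\theta\ge\rho_+-Cs^{-1/4}$. Selecting the largest $\hat c$ loses at most twice the bound (13). ∎

## D Full proof of Theorem 3: imitation and confinement

After a change of sign, assume $\alpha_p>0$. The function $\mathbb E[f\mid Px]$ has Hermite tensors $M_k=P^{\otimes k}T_k$. In the two consistency proofs, the symbols $o_P$ and $O_P$ hold along any sequence of admissible weak models.

### D.1 Imitation

Since $\|r_v\|=1$, the imitator maximizes $\langle f,r_v\rangle$. Fix a unit vector $u\perp\theta$ and put $\beta=\gamma/\alpha_p$. Let $f$ have the single Hermite tensor
$$T_p=\beta\,\theta^{\otimes p}+\sqrt{p(1-\beta^2)}\;\mathrm{Sym}(\theta^{\otimes(p-1)}\otimes u).$$
It has norm one and accuracy $\gamma$. Let $e=Pu/\|Pu\|$. By Lemma 6, $\|Pu\|^2=\delta(1+o_P(1))$. If $\gamma\ll\sqrt\delta$, then uniformly over unit $v\in V$,
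$$\frac{\langle f,r_v\rangle}{\alpha_p\sqrt{p\delta}}=(\theta^\top v)^{p-1}(e^\top v)+o_P(1).$$
Every maximizer of the limit has $(\theta^\top v)^2=1-1/p$. The risk therefore tends to $1/p$.

Conversely, let $\sigma^*=h_p$ and let $f$ be arbitrary. Write $M_p=\beta\theta^{\otimes p}+R$, where $\beta\ge\gamma$ and $R\perp\theta^{\otimes p}$. Then
$$\mathbb E\|R\|^2\le p\,\mathbb E\big\langle T_p,(P_W\otimes I^{\otimes(p-1)})T_p\big\rangle\le p\delta .$$
Comparing a maximizer $v$ with $\theta$ gives $(\theta^\top v)^p\ge1-\|R\|/\gamma$. This tends to one in probability when $\gamma\gg\sqrt\delta$. ∎

### D.2 Lower bound for confined students

Let $\Lambda=\log^pd$. By hypothesis we can choose $\beta$ with $1/d\le\beta\ll\sqrt\delta$ and $\alpha_p\beta^{p/2}\ge2\gamma\Lambda$. Draw a uniform orthonormal pair $(\theta,u)$, put $w=\beta\theta+u$, and define
$$g(x)=\big\langle\mathrm{Sym}(\theta^{\otimes p/2}\otimes w^{\otimes p/2}),\mathbf h_p(x)\big\rangle .$$
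The teacher returns $y\in\{\pm1\}$ with mean
$$f(x)=\operatorname{clip}\big(g(x)/\Lambda\big)\,\mathbf 1\{\|x\|^2\ge3d/4\},$$
where clipping is to $[-1,1]$.

The function $g$ is a polynomial of degree $p$ in two standard Gaussians, with bounded coefficients. Gaussian tail bounds give $\|f-g/\Lambda\|=d^{-\omega(1)}$. Since $\langle g,r_\theta\rangle=\alpha_p\beta^{p/2}$, Assumption 1 holds for large $d$.

Consider a reference experiment in which labels of the first kind have mean $\operatorname{clip}(\mathbb E[g\mid Px]/\Lambda)$ given $Px$, and labels of the second kind are fair signs. We compare it with the true experiment.

- For an observation of the first kind, the total variation distance is at most $\|f-g/\Lambda\|$, because clipping is a contraction that fixes $\mathbb E[f\mid Px]$.
- For an observation of the second kind, it is at most $\mathbb P(\chi^2_s\ge3d/4)\le e^{-cd}$.

With polynomially many observations, the two experiments are at distance $o(1)$.

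Put $\theta'=Pw/\|Pw\|$, so that $\theta^\top\theta'=\beta/\|Pw\|$. The Hermite tensor of $\mathbb E[g\mid Px]$ is
$$\Big(\frac\beta{\theta^\top\theta'}\Big)^{p/2}\mathrm{Sym}\big(\theta^{\otimes p/2}\otimes\theta'^{\otimes p/2}\big),$$
which is symmetric in $\theta$ and $\theta'$.

The law of $(V,\theta,\theta')$ is orthogonally invariant, and the orthogonal group acts transitively on such triples with a given value of $\theta^\top\theta'$. Exchanging $\theta$ and $\theta'$ therefore preserves their joint law with $V$ and the reference data. In the reference experiment, every student satisfies
$$\mathbb E(\hat\theta^\top\theta)^2=\tfrac12\mathbb E\big[(\hat\theta^\top\theta)^2+(\hat\theta^\top\theta')^2\big]\le\tfrac12\big(1+\mathbb E\,\theta^\top\theta'\big).$$
Finally, $\theta^\top\theta'\le\beta/\|Pu\|=o_P(1)$. ∎

### D.3 Upper bound for confined students

Only even $k\in[p,q]$ and even $\ell$ are used here. The analogue of (4) inside $V$, truncated at $\|Px\|^2\le2d$, estimates each $M_k$ to error $o_P(\gamma)$ from polynomially many observations. This error is absorbed in (15) below.

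Let $Y_{k,\ell}$ be the traceless components of $M_k$, as in (5) but computed inside $V$. Let $Y$ be the one of largest norm, and let $\ell$ be its order. For a unit $v\in V$, let $\mathcal E_v$ be the space of symmetric tensors of order $\ell$ on $V$ whose polynomial is divisible by $(v^\top x)^{\ell/2+1}$. The student returns a minimizer of $\operatorname{dist}(Y,\mathcal E_v)$.

*Step 1: restriction to $V$ nearly preserves tracelessness.* Let $F=F_{k,\ell}\ne0$ with $\ell\ge2$. Put
$$X=P^{\otimes\ell}F,\qquad Q=\sum_{h=0}^\ell\delta^{\ell-h}\mu_h(F).$$
Expand $\|X\|^2=\langle F,P^{\otimes\ell}F\rangle$ by (8). The terms without $Z$ sum to at least $2^{-\ell}Q$. By Lemma 7, the others have root mean square at most $Cs^{-1/2}Q$. Thus $Q=O_P(\|X\|^2)$.

Let $F[Z]$ denote the contraction of two indices of $F$ with $Z$. Since $F$ is traceless, (8) gives
$$\operatorname{tr}X=(1-\delta)\big(X[\theta^2]+P^{\otimes(\ell-2)}F[Z]\big).$$
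The same expansion and Lemma 7 give $\mathbb E\|P^{\otimes(\ell-2)}F[Z]\|^2\le C\varepsilon^2\delta^{-2}Q$. Hence $\|\operatorname{tr}X\|=O_P(\|X\|)$. By Lemma 5 in $V$, the traceless part $X^\circ$ of $X$ satisfies
$$\|X-X^\circ\|=o_P(\|X\|).\tag{14}$$

*Step 2: the selected tensor is close to $\mathcal E_\theta$.* Put $X_{k,\ell}=P^{\otimes\ell}F_{k,\ell}$ and
$$\kappa_{k,\ell}=\big(\omega_{k,\ell}(d)/\omega_{k,\ell}(s)\big)^{1/2}\asymp\delta^{(k-\ell)/4},\qquad A=\max_{k,\ell}\kappa_{k,\ell}\|X_{k,\ell}\|.$$
Applying $P^{\otimes k}$ to (5) gives
$$M_k=\sum_{\ell+2m=k}\omega_{k,\ell}(s)^{1/2}\,\mathrm{Sym}\big(\kappa_{k,\ell}X_{k,\ell}\otimes P^{\otimes m}\big).$$
The map $X\mapsto\omega_{k,\ell}(s)^{1/2}\mathrm{Sym}(X\otimes P^{\otimes m})$ has operator norm at most $C$. It follows that $\gamma\le\sum_k\|M_k\|\le CA$ and, by (14),
$$Y_{k,\ell}=\kappa_{k,\ell}X_{k,\ell}+o_P(A).\tag{15}$$

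The part of $X_{k,\ell}$ orthogonal to $\mathcal E_\theta$ has at least $\ell/2$ indices in $W$. Therefore
$$\mathbb E\operatorname{dist}(X_{k,\ell},\mathcal E_\theta)^2\le C\,\mathbb E\big\langle F_{k,\ell},(P_W^{\otimes\ell/2}\otimes I^{\otimes\ell/2})F_{k,\ell}\big\rangle\le C\delta^{\ell/2}.$$
The last step uses $P_W=\delta I-\delta\theta\theta^\top+(1-\delta)Z$ and Lemma 7. After multiplication by $\kappa_{k,\ell}$, this distance is $O_P(\delta^{k/4})$, which is $o_P(A)$ because $k\ge p$ and $\gamma\gg\delta^{p/4}$. Together with (15), this shows
$$\operatorname{dist}\big(Y/\|Y\|,\mathcal E_\theta\big)=o_P(1).$$

*Step 3: the space $\mathcal E_v$ determines $\pm v$.* Fix $\zeta>0$ and suppose $(v^\top\theta)^2\le1-\zeta$. Choose an orthonormal basis of $V$ whose first two vectors span $v$ and $\theta$. Expand polynomials in monomials of the remaining coordinates. Distinct monomials give orthogonal tensors, and the coefficients are binary forms of degree at most $\ell$.

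Divisibility by a power of $v^\top x$ or of $\theta^\top x$ holds coefficient by coefficient. No nonzero binary form of degree at most $\ell$ is divisible by both $(v^\top x)^{\ell/2+1}$ and $(\theta^\top x)^{\ell/2+1}$. By compactness in two dimensions, the angle between $\mathcal E_v$ and $\mathcal E_\theta$ is bounded below in terms of $\zeta$ and $q$ alone.

By Step 2 and the choice of $\hat\theta$, the unit tensor $Y/\|Y\|$ is within $o_P(1)$ of both $\mathcal E_\theta$ and $\mathcal E_{\hat\theta}$. Hence $(\hat\theta^\top\theta)^2\to1$ in probability. ∎

## E Technical lemmas

**Lemma 5 (Harmonic decomposition; classical).** Every symmetric tensor $T$ of order $k\le q$ on $\mathbb R^N$ has a unique decomposition of the form (5), with weights $\omega_{k,\ell}(N)$ and traceless components $F_\ell$. It satisfies $\|T\|^2=\sum_\ell\|F_\ell\|^2$ and, for $k\ge2$,
$$\|T-F_k\|\le CN^{-1/2}\|\operatorname{tr}T\|.$$

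*Proof.* Identify $T$ with the polynomial $\langle T,x^{\otimes k}\rangle$, and use the Fischer inner product $k!\langle T,T'\rangle$, with norm $\|\cdot\|_*$. Traceless tensors correspond to harmonic polynomials. Multiplication by $|x|^2$ is adjoint to the Laplacian, which yields the orthogonal decomposition into terms $|x|^{2m}g$ with $g$ harmonic of degree $\ell=k-2m$.

For $m\ge1$, direct differentiation gives
$$\nabla^2(|x|^{2m}g)=\nu_m|x|^{2m-2}g,\qquad\nu_m=2m(N+2\ell+2m-2).$$
By adjointness, $\||x|^{2m}g\|_*^2=\nu_m\||x|^{2m-2}g\|_*^2$. Iterating gives the weights in (5).

It also follows that $\|\nabla^2(|x|^{2m}g)\|_*^2=\nu_m\||x|^{2m}g\|_*^2$, where $\nu_m\ge2N$. Summing these orthogonal terms over $m\ge1$ proves the last claim. ∎

**Lemma 6 (Random projections).** For a unit vector $u\perp\theta$ independent of $W$, the variable $B=\|P_Wu\|^2$ satisfies
$$\mathbb EB=\delta,\qquad\operatorname{Var}B\le\frac{2\delta^2}{s-1},\qquad\mathbb EB^{-2}=\frac{(d-3)(d-5)}{(s-3)(s-5)}\le\frac C{\delta^2}.$$

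*Proof.* These follow from the moments of its law, $\mathrm{Beta}\big(\frac{s-1}2,\frac{d-s}2\big)$. ∎

**Lemma 7 (Contractions of traceless tensors).** Take at most four deterministic traceless symmetric tensors $A_1,A_2,\dots$, each of order at most $q$. Pair all their indices, allowing pairs within one tensor. Contract $j$ of the pairs through $Z$ and the others through $I$. The resulting scalar $X$ satisfies
$$|\mathbb EX|\le C\varepsilon^j\prod_i\|A_i\|.$$
In particular, $\mathbb E\langle Z,M\rangle^2\le C\varepsilon^2\|M\|^2$ for every deterministic matrix $M$.

*Proof.* We may assume that $d$ is large in terms of $q$, since otherwise the constant absorbs the bound. Put $N=d-1$.

The tensor $\mathbb EZ^{\otimes j}$ lives on $\theta^\perp$ and is invariant under its orthogonal group. By the first fundamental theorem of invariant theory (Weyl, 1939), the invariant tensors of order $2j$ are spanned by the tensors $\Delta_\pi$, where $\pi$ is a pairing of the $2j$ indices and $\Delta_\pi$ places $I_\perp$ on each pair. Write $\mathbb EZ^{\otimes j}=\sum_\pi c_\pi\Delta_\pi$.

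The eigenvalues of $Z$ lie in $[-1,1]$, with $\operatorname{tr}Z=0$ and $\operatorname{tr}Z^2\le2s$. Each $\langle\Delta_\pi,Z^{\otimes j}\rangle$ is a product of traces of powers of $Z$ of total degree $j$. It vanishes unless every power is at least two, so its absolute value is at most $(2s)^{j/2}$. The Gram matrix of the $\Delta_\pi$ has diagonal entries $N^j$ and off-diagonal entries at most $N^{j-1}$. Inverting it gives
$$|c_\pi|\le Cs^{j/2}N^{-j}\le C\varepsilon^j.$$

Substitute this expansion into $\mathbb EX$ and write each $I_\perp$ as $I-\theta\theta^\top$. Absorb every $\theta$ into the adjacent tensor. This keeps the tensor symmetric and traceless, and does not increase its norm.

We are left with boundedly many contractions through $I$ alone. Such a contraction vanishes if it pairs two indices of one tensor. Otherwise, merge the tensors two at a time along all their shared indices. Cauchy–Schwarz then bounds the contraction by the product of the norms.

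For the last assertion, replace $M$ by its symmetric traceless part. This leaves $\langle Z,M\rangle$ unchanged and does not increase $\|M\|$. Now apply the bound to two copies of $M$ with $j=2$. ∎
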